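\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Lower Bounds for the Feasibility of Motion Planning\\ on Acyclic Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Grumbach showed how to decide in time $O(nm)$ whether a robot can reach its destination among movable obstacles on an acyclic directed graph with $n$ vertices and $m$ arcs. We study how far this result can be improved. We first relate the problem, in both directions, to reachability queries. In particular, time $O(m^{2-\varepsilon})$ is impossible under the $k$-Cycle Hypothesis. We then prove an unconditional lower bound for monotone circuits whose inputs say which arcs are open. For fixed $\delta>0$ and every density $n^{1+\delta}\le m\le n^2$, the algorithm of Wu and Grumbach gives such circuits of size $O(nm)$, and we show that size $nm/\log^{O(1)}n$ is necessary in the worst case. Finally we turn to a fixed number $k$ of robots. We decide whether $k$ disjoint routes can be cleared of obstacles in randomized time $O(hmn^{k-1})$, where $h$ is the number of empty vertices. Time $m^{k-\varepsilon}h^{O(1)}$ is impossible for $k\ge2$ under the $k$-Orthogonal Vectors Hypothesis.
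\end{abstract}

\section{Introduction}

Motion planning on graphs is a combinatorial model for vehicles on tracks and for packets in bounded buffers. It is due to Papadimitriou et al.\ \cite{PRST94}. One vertex holds a robot, some others hold obstacles, and any of these objects may step to an adjacent empty vertex. The feasibility problem asks whether the robot can be brought to a given destination.

Wu and Grumbach \cite{WG09} studied this problem on directed graphs, where a step cannot always be undone. For acyclic directed graphs with $n$ vertices and $m$ arcs, their algorithm FAD runs in time $O(nm)$. They also treated strongly connected directed graphs, and later general directed graphs \cite{WG09b}. Nebel \cite{Neb20} proved that feasibility is NP-hard when the number of robots is part of the input. We know of no earlier superlinear lower bound for one robot, either conditional or in a restricted model.

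All of FAD takes linear time except one step, which counts the empty vertices reachable from each vertex. It is not evident that this step is needed. A count affects the answer only when it is about as small as the length of the remaining route, and a graph has room for few long disjoint routes. So the difficulty of counting does not by itself say anything about feasibility.

In this paper, we first construct a system of overlapping routes which lets the robot ask any one of $p$ reachability questions, using only $O(p\log p)$ vertices and arcs (Theorem~\ref{thm:reduction}). It follows that an $O(m^{2-\varepsilon})$ algorithm would refute the $k$-Cycle Hypothesis of \cite{AHRVW19} (Corollary~\ref{cor:cycle}). Conversely, a reachability oracle with preprocessing time $O(m^{2-\varepsilon})$ and query time $O(m^{1-\varepsilon})$ would give a truly subquadratic algorithm (Theorem~\ref{thm:oracle}).

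Several hypotheses of fine-grained complexity have recently been refuted (see the account in \cite{Ref26}), so it is desirable to have a bound that needs none. Our main result is such a bound, for monotone circuits whose inputs say which arcs are open. FAD can be written as a circuit of this kind (Proposition~\ref{prop:upper}). We prove that it is optimal in this model up to a polylogarithmic factor, at every density $n^{1+\delta}\le m\le n^2$ with $\delta>0$ fixed (Theorem~\ref{thm:main}).

The proof uses the approximation method of Razborov \cite{Raz85} and of Alon and Boppana \cite{AB87}, on a variant of the sliding-window graphs of Lincoln et al.\ \cite{LVW18}. Their reduction from cliques to cycles is tight only at the densities $n^2,n^{3/2},n^{4/3},\dots$. To cover all the densities in between, we replace cliques by a parity obstruction which no small part of the graph reveals. Obstructions of this type are familiar from local consistency \cite{ABD07}, and Garg et al.\ \cite{GGKS18} derived monotone lower bounds from locally consistent contradictions.

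We then consider several robots, a direction proposed in \cite{WG09}. FAD in effect decides whether one route can be cleared before the robot starts. For every fixed $k$, we decide in polynomial time whether $k$ disjoint routes can be cleared in an acyclic directed graph (Theorems~\ref{thm:correct} and~\ref{thm:time}). This also decides feasibility when no robot has a path to the destination of another. With $h$ empty vertices the randomized running time is $O(hmn^{k-1})$, which is $h$ times the bound of Fortune et al.\ \cite{FHW80} for disjoint paths without obstacles. That bound has since been improved, to linear time for two paths (see \cite{AVW24,CQW26}). With obstacles, we show that time $m^{k-\varepsilon}h^{O(1)}$ for some $k\ge 2$ would refute the $k$-Orthogonal Vectors Hypothesis (Theorem~\ref{thm:ov}).

The next section gives a small example, and Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:reach} relates feasibility to reachability queries. The monotone lower bound is proved in Section~\ref{sec:monotone}, and several robots are treated in Section~\ref{sec:several}.

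\section{A motivating example}

From now on we write ``digraph'' for ``directed graph'', and we call an empty vertex a \emph{hole}.

Consider the digraph formed by the four routes
\[
s\,z_1\,q_1\,x\,x'\,t,\qquad s\,z_2\,q_2\,x\,x'\,t,\qquad
s\,z_3\,q_3\,y\,y'\,t,\qquad s\,z_4\,q_4\,y\,y'\,t,
\]
four further vertices $u_1,\dots,u_4$, and the arcs
\[
(q_1,u_2),\ (q_2,u_1),\ (q_3,u_4),\ (q_4,u_3),\ (x',u_3),\ (x',u_4),\ (y',u_1),\ (y',u_2).
\]
The robot is in $s$ and must go to $t$. The holes are $t,u_1,\dots,u_4$, and all other vertices hold obstacles.

Let us try to clear the first route. The obstacles in $x'$ and $x$ can go to $u_3$ and $u_4$, and the one in $q_1$ can go to $u_2$. The only place left for the obstacle in $z_1$ is $u_1$, which it cannot reach. Now attach any acyclic digraph full of obstacles, with arcs into it from the $z_j$ and arcs out of it to the $u_j$. The first route becomes usable exactly when there is a path from $z_1$ to $u_1$. New paths from $z_1$ to the other holes are of no help, since the route already uses those holes.

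Thus route $j$ asks whether $z_j$ reaches $u_j$. Asking $p$ such questions with separate routes would take about $p^2$ vertices. We avoid this by letting the routes merge two by two.

\section{Preliminaries}\label{sec:prelim}

Throughout, $D=(V,E)$ is an acyclic digraph with $n$ vertices and $m$ arcs. In running times we assume that there are no isolated vertices, so $n\le 2m$, and we use a RAM with words of $O(\log n)$ bits. We write $v\reach w$ if there is a path from $v$ to $w$, possibly with $v=w$. We identify a path with its vertex set, and we put $[p]=\{1,\dots,p\}$.

An \emph{instance} with $k$ robots consists of $D$, distinct vertices $s_1,\dots,s_k,t_1,\dots,t_k$, and a set $U\subseteq V\setminus\{s_1,\dots,s_k\}$ of $h\ge1$ holes. Robot $i$ is in its source $s_i$, and every other vertex outside $U$ holds an obstacle. A \emph{move} takes an object along an arc into a hole; the hole thereby travels against the arc. The instance is
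\begin{itemize}
\item \emph{feasible} if some sequence of moves ends with robot $i$ in $t_i$ for all $i$;
\item \emph{clearable} if, by moving obstacles only, one can obtain vertex-disjoint paths from $s_i$ to $t_i$ ($i\in[k]$) that contain no obstacle;
\item \emph{separated} if there is no path from $s_i$ to $t_j$ for $i\ne j$.
\end{itemize}
Instances with one robot are separated, and we write $s,t$ for $s_1,t_1$.

Let $H(v)=\{u\in U\mid v\reach u\}$ and $H(X)=\bigcup_{v\in X}H(v)$. A set $X\subseteq V$ is \emph{independent} if there is an injection $\mu:X\to U$ with $\mu(x)\in H(x)$ for all $x$. By Hall's theorem, this means that $|H(Y)|\ge|Y|$ for all $Y\subseteq X$.

For a single route, the next two lemmas are the criterion behind FAD \cite{WG09}.

\begin{lem}\label{lem:clear}
Suppose no source is reachable from $X\subseteq V$. Then $X$ can be emptied by moving obstacles iff $X$ is independent.
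\end{lem}

\begin{proof}
``Only if'' part: map each $x\in X$ to the initial position of the hole that ends in $x$.

``If'' part: let $\mu$ be an injection as above, and let $x\in X$ be occupied. Follow $x,\mu(x),\mu(\mu(x)),\dots$ until the sequence leaves $X$. Since $\mu$ is injective and $x$ is not in its image, no vertex repeats, and we arrive at a hole $u\notin X$ with $x\reach u$.

On a path from $x$ to $u$, move the last obstacle to $u$, the previous one to the vertex just vacated, and so on. This empties $x$, fills $u$, and changes the status of no other vertex. Redefine $\mu(y)=y$ for all $y\neq u$ in the sequence. Then $\mu$ is a valid injection into the new set of holes, and $X$ has one occupied vertex fewer. We conclude by induction.
\end{proof}

\begin{lem}\label{lem:criterion}
For a separated instance, the following are equivalent: (i) it is feasible; (ii) there are paths $P_i$ from $s_i$ to $t_i$ such that $X=\bigcup_i(P_i-s_i)$ is independent; (iii) it is clearable.
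\end{lem}

\begin{proof}
By separation and acyclicity, any paths $P_i$ from $s_i$ to $t_i$ are disjoint, and no source is reachable from $X$. So (ii) implies (iii) by Lemma~\ref{lem:clear}. Clearly (iii) implies (i).

Assume (i) and let $P_i$ be the trace of robot $i$. For $x\in X$, let $\mu(x)\in H(x)$ be the initial position of the hole used by the robot that enters $x$. Suppose the same hole is used when robot $i$ enters $x$, and later when robot $j$ enters $y\ne x$. Then $y\reach x$, so $s_j\reach t_i$ and $j=i$. But then also $x\reach y$, contradicting acyclicity. Hence $\mu$ is injective.
\end{proof}

The sets $H(v)$ are nested along a path. So a path is independent iff, for every $j$, its $j$-th vertex from the end reaches at least $j$ holes. FAD computes all the numbers $|H(v)|$ and then searches for such a path.

\section{Motion planning and reachability queries}\label{sec:reach}

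In this section and the next there is one robot. The \emph{pair reachability} problem is the following: given an acyclic digraph $G$ and pairs of vertices $(a_1,b_1),\dots,(a_p,b_p)$, decide whether $a_j\reach b_j$ for some $j$.

\begin{thm}\label{thm:reduction}
Given $G$ and $p\ge2$ pairs, one can add $O(p\log p)$ vertices and arcs to $G$, in time $O(p\log p)$, and place the objects so that the resulting acyclic instance is feasible iff $a_j\reach b_j$ in $G$ for some $j$. The added part and the placement do not depend on the arcs of $G$.
\end{thm}

\begin{proof}
By repeating pairs, assume that $p$ is a power of two. Halving $[p]$ repeatedly gives a complete binary tree of intervals. For a non-root interval $J$, let $J'$ be its sibling. Add to $G$:
\begin{itemize}
\item vertices $s$, $t$, and $z_j,u_j$ for $j\in[p]$;
\item for each non-root interval $J$, a path $B_J$ with $|J|$ vertices;
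\item arcs from the last vertex of $B_J$ to all $u_j$ with $j\in J'$;
\item an arc from the last vertex of $B_J$ to the first vertex of the path of the parent of $J$, or to $t$ if this parent is the root;
\item for each $j$, the arcs $(s,z_j)$, $(z_j,a_j)$, $(b_j,u_j)$, and an arc from $z_j$ to the vertex of $B_{\{j\}}$.
\end{itemize}
The holes are $t,u_1,\dots,u_p$. The digraph is acyclic, and each level of the tree contributes $p$ vertices and $2p$ arcs.

No vertex of $G$ reaches $t$. So there are exactly $p$ paths from $s$ to $t$. The $j$-th one, $P_j$, consists of $s$, $z_j$, the paths $B_J$ with $j\in J$, and $t$. The siblings of these intervals $J$ partition $[p]\setminus\{j\}$. Hence $P_j-s$ has $p+1$ vertices, as many as there are holes. We now apply Lemma~\ref{lem:criterion}.

``If'' part: suppose $a_j\reach b_j$. Map $z_j$ to $u_j$, map $t$ to itself, and map each $B_J$ with $j\in J$ bijectively to $\{u_i\mid i\in J'\}$. This shows that $P_j-s$ is independent.

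``Only if'' part: if $P_j-s$ is independent, then it uses every hole, so $z_j\reach u_j$. The vertex of $B_{\{j\}}$ does not reach $u_j$. Thus a path from $z_j$ to $u_j$ enters $G$ at $a_j$. The arcs leaving $G$ end in the sinks $u_i$, so the path stays in $G$ until it takes the arc $(b_j,u_j)$.
\end{proof}

The $k$-Cycle Hypothesis \cite{AHRVW19} states that for every $\varepsilon>0$ there is a length $g$ such that cycles of length $g$ in digraphs with $m$ arcs cannot be detected in randomized time $O(m^{2-\varepsilon})$.

\begin{cor}\label{cor:cycle}
Under the $k$-Cycle Hypothesis, feasibility on acyclic digraphs cannot be decided in time $O(m^{2-\varepsilon})$ for any $\varepsilon>0$.
\end{cor}

\begin{proof}
We use color coding \cite{AYZ95}. Color the vertices of a given digraph at random from $\mathbb{Z}_g$, and keep the arcs along which the color increases by one. Split each vertex of color $0$ into a vertex $a_j$ with its outgoing arcs and a vertex $b_j$ with its incoming arcs. The result is acyclic, and a path from $a_j$ to $b_j$ comes from a cycle of length $g$. A given cycle of length $g$ yields such a path with probability at least $g^{-g}$.

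By Theorem~\ref{thm:reduction}, an $O(m^{2-\varepsilon})$ algorithm with $\varepsilon\le1$ would therefore detect these cycles in time $O((m\log m)^{2-\varepsilon})$, for every fixed $g$.
\end{proof}

The next theorem is a partial converse: fast reachability queries make the counting step of FAD unnecessary.

\begin{thm}\label{thm:oracle}
Suppose that after time $T$ of preprocessing, each query ``$v\reach w$?'' in $D$ can be answered in time $Q$, where $1\le Q\le m$. Then feasibility on $D$ can be decided in time $O(T+n\sqrt{mQ}\,\log n)$.
\end{thm}

\begin{proof}
If $H(t)=\emptyset$ the instance is infeasible. Otherwise we process the vertices in reverse acyclic order and grow a tree $F$ rooted at $t$, with the following invariant. A processed vertex $v$ is in $F$ iff there is an independent path from $v$ to $t$, and then the tree path $P_v$ is a shortest one. Each $v\in F$ stores a hole $\mu(v)\in H(v)$, and $\mu$ is injective on every $P_v$. By Lemma~\ref{lem:criterion}, the instance is feasible iff $s$ has an out-neighbor in the final tree.

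To process $v\ne t$, choose an out-neighbor $w\in F$ of least depth; if there is none, discard $v$. The vertex $v$ belongs in $F$ iff $|H(v)|>|P_w|$. As $\mu(P_w)\subseteq H(v)$, it suffices to find a hole in $H(v)\setminus\mu(P_w)$, which becomes $\mu(v)$, or to learn that there is none.

Let $L=\lceil\sqrt{m/Q}\,\rceil\le n$. We keep the arcs of $F$ partitioned into subtrees, called \emph{clusters}, starting with the trivial cluster $\{t\}$. A new arc $(v,w)$ joins a cluster containing $w$. A cluster that reaches $3L$ arcs is split into two subtrees with at least $L$ arcs each, by grouping the branches at a centroid. So $O(n/L)$ clusters are ever created.

For a cluster $C$ with root $c$, let $S_C=\mu(P_c)\cup\mu(C)$. This set only grows during the life of $C$.

\smallskip\noindent\textbf{Claim.} With total maintenance time $O(m\log n)$ per cluster, we can find a hole of $H(v)\setminus S_C$, or report that there is none, in time $O(\log n)$ for any $v$.

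\smallskip\noindent\emph{Proof of the Claim.} We use decremental reachability as in \cite{Ita88}. The holes outside $S_C$ are the roots of a forest. Every other vertex either is marked dead or points to an out-neighbor that is not dead. A vertex that needs a pointer (initially, or because it has entered $S_C$ as a root, or because its parent has died) resumes the scan of its adjacency list. It dies if the list is exhausted. By acyclicity, when these updates stop, $v$ is dead iff $H(v)\subseteq S_C$, and otherwise its root is a hole as required. Each arc is scanned once. Dynamic trees \cite{ST83} support each pointer change and root query in time $O(\log n)$. This proves the claim.

\smallskip
Now let $C$ contain $w$, so that $\mu(P_w)\subseteq S_C$. If $H(v)\setminus S_C$ contains a hole, we are done. Otherwise the only candidates are the holes of $S_C\setminus\mu(P_w)$. For $x\in C-c$ we have $\mu(x)\notin\mu(P_c)$, so the candidates form the set $\mu(C-c)\setminus\mu(P_w\cap C)$. We list them in time $O(L)$ and test each by a query.

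The total time is $O(T+(n/L)\,m\log n+nLQ)$, as claimed.
\end{proof}

\section{Monotone complexity of motion planning on acyclic digraphs}\label{sec:monotone}

Fix an instance $I$, and suppose that each arc may be open or closed. The \emph{feasibility function} $f_I$ has one Boolean variable $e_{vw}$ for each arc $(v,w)$. It equals $1$ iff the robot can reach $t$ when all moves are restricted to open arcs. A \emph{monotone circuit} is built from the variables and the constants $0,1$ by binary gates $\wedge$ and $\vee$. Its \emph{size} is the number of gates.

We first observe that FAD fits this model.

\begin{prop}\label{prop:upper}
The function $f_I$ has a monotone circuit of size $O(nm+n^2\log^2n)$.
\end{prop}

\begin{proof}
For $u\in U$, reachability along open arcs is given by $R(u,u)=1$ and $R(v,u)=\bigvee_{(v,w)\in E}(e_{vw}\wedge R(w,u))$ for $v\ne u$. For each $v$, sort the bits $R(v,u)$ by a network with $O(n\log^2n)$ comparators \cite{Bat68}, each made of one $\wedge$ and one $\vee$. This gives bits $T(v,j)$ saying that $v$ reaches at least $j$ holes.

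Let $A(t,1)=T(t,1)$, let $A(v,1)=0$ for $v\neq t$, and for $2\le j\le h$ let
\[
A(v,j)=T(v,j)\wedge\bigvee_{(v,w)\in E}\bigl(e_{vw}\wedge A(w,j-1)\bigr).
\]
Then $A(v,j)$ says that the open sub-digraph has an independent path from $v$ to $t$ with $j$ vertices. By Lemma~\ref{lem:criterion}, $f_I$ is the disjunction of all $e_{sw}\wedge A(w,j)$.
\end{proof}

This size is $O(nm)$ when $m\ge n^{1+\delta}$. Our main theorem matches it.

\begin{thm}\label{thm:main}
For every $\delta\in(0,1]$ there is a constant $c$ with the following property. For all sufficiently large $n$ and all $m$ with $n^{1+\delta}\le m\le n^2$, there is an acyclic instance $I$ with one robot, at most $n$ vertices and at most $m$ arcs, such that every monotone circuit for $f_I$ has size at least $nm/\log^c n$.
\end{thm}

For the proof we recall the sunflower lemma. A \emph{sunflower} is a family of sets whose pairwise intersections are all equal to one set, its \emph{core}.

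\begin{thm}[\cite{ER60}]\label{thm:sunflower}
Any family of more than $j!\,(q-1)^j$ distinct sets of size $j$ contains a sunflower with $q$ members.
\end{thm}

\paragraph{The digraph.}
Let $\ell,a,b$ be positive integers with $ab\ge2$. Put
\[
d=ab,\qquad N=ad^{\ell},\qquad r=4\ell+1.
\]
The elements of $\mathbb{Z}_{2r}$ are called \emph{positions}. Even positions have the alphabet $[a]$, and odd positions have the alphabet $[b]$. A \emph{word} $x$ on a set $S$ of positions assigns a letter $x_z$ to each $z\in S$. We view it as a set of pairs $(z,x_z)$. Let $w(S)$ be the number of words on $S$.

For $i\in\mathbb{Z}_r$, the $i$-th \emph{window} is $L_i=\{2i,2i+1,\dots,2i+2\ell\}$. Then $w(L_i)=N$ and $w(L_i\cup L_{i+1})=Nd$. Moreover,
\begin{equation}\label{eq:two}
w(L_i\cup L_j)\ge Nd\qquad\text{for } i\ne j.
\end{equation}
Indeed, by symmetry $j=i+g$ with $1\le g\le2\ell$, and then the last two positions of $L_j$ are outside $L_i$.

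The acyclic digraph $G=G(\ell,a,b)$ has layers $0,1,\dots,r$. Layer $i$ has one vertex for each word on $L_i$, where $L_r=L_0$. For $0\le i<r$, each word on $L_i\cup L_{i+1}$ gives an arc from its restriction in layer $i$ to its restriction in layer $i+1$. So $G$ has $(r+1)N$ vertices and $rNd$ arcs.

For each word on $L_0$, its copies in layers $0$ and $r$ form a pair. Let $\varphi$ be the function of the arc variables of $G$ which says that one of these $N$ pairs is joined by an open path.

\paragraph{Test inputs.}
A \emph{positive test} is a word $X$ on all positions. It opens exactly the $r$ arcs that are restrictions of $X$. These arcs join a pair, so $\varphi=1$.

A \emph{negative test} is a family $\lambda$ of bits $\lambda(i,z,\alpha)$, one for each $i\in\mathbb{Z}_r$, each $z\in L_i$ and each letter $\alpha$ of $z$. A word $x$ on a set containing $L_i$ has the $i$-th \emph{color}
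\[
\chi_i(x)=\sum_{z\in L_i}\lambda(i,z,x_z)\bmod 2 .
\]
Color layer $i$ by $\chi_i$, with $\chi_r=\chi_0$, and open exactly the arcs whose ends have different colors. The two vertices of a pair have the same color and $r$ is odd, so $\varphi=0$.

Tests of both kinds will be drawn uniformly at random.

\paragraph{Terms.}
Call a set $S$ of positions \emph{light} if $w(S)<N^2d$, and let $W(S)=\{i\mid L_i\subseteq S\}$. Let $C$ be the undirected cycle on $\mathbb{Z}_r$ with edges $\{i,i+1\}$. A nonempty set $W\subseteq\mathbb{Z}_r$ cuts the edges of $C$ into $|W|$ \emph{gaps}. For $W=\emptyset$, we regard all of $C$ as one gap. A gap is \emph{long} if it has more than $r/2$ edges. There is at most one long gap.

\begin{lem}\label{lem:gap}
If $S$ is light, then $W(S)$ has a long gap.
\end{lem}

\begin{proof}
Suppose not, and let $W\subseteq W(S)$ be minimal without a long gap. Since $r$ is odd, $|W|\ge3$. If $|W|\ge4$, then some two consecutive gaps have at most $r/2$ edges together, and their common end could be removed. So $|W|=3$.

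Let the gaps have lengths $g_1\le g_2\le g_3<r/2$. Then $g_2>r/4>\ell$. Write $W=\{i,j,j'\}$, where $i$ is the common end of the gaps of lengths $g_2$ and $g_3$. The distance in $C$ from $i$ to each of $j,j'$ is at least $\ell+1$, so $L_i$ is disjoint from $L_j\cup L_{j'}$. By (\ref{eq:two}), $w(S)\ge N\cdot Nd$, a contradiction.
\end{proof}

\begin{defn}
A \emph{term} is a word $x$ on a light set $S$. It \emph{accepts} a positive test $X$ if $x\subseteq X$. It \emph{accepts} a negative test if the colors $\chi_i(x)$, $i\in W(S)$, extend to a proper $2$-coloring of the path $C-e$, where $e$ is an edge of the long gap of $W(S)$.
\end{defn}

The choice of $e$ does not matter. The condition just says that the ends of every other gap have different colors iff that gap has odd length.

\begin{lem}\label{lem:terms}
Terms have the following properties.
\begin{enumerate}
\item The word of an arc is a term, and it accepts a test iff the test opens that arc.
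\item A restriction of a term $y$ is a term, and it accepts every test that $y$ accepts.
\item Every term accepts a random negative test with probability at least $2^{-r}$.
\item Let $y_1,\dots,y_q$, $q\ge2$, be terms on the same set that form a sunflower with core $x$. The probability that a random negative test is accepted by $x$ and by no $y_j$ is at most $(1-2^{-r})^q$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The set $L_i\cup L_{i+1}$ is light since $N\ge2$. It contains exactly two windows, and the gap that is not long is the edge $\{i,i+1\}$.

(2) If $S\subseteq S'$ and $S'$ is light, then $S$ is light, and the long gap of $W(S')$ lies within the long gap of $W(S)$. So the same edge $e$ and the same coloring serve for both words. For positive tests the statement is clear.

(3) The colors of a term are at most $r$ independent uniform bits, and at least one choice of them is accepted.

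(4) Let the $y_j$ be words on $S'$, and let $x$ be a word on $S\subseteq S'$. At each position of $S'\setminus S$, the words $y_j$ have pairwise different letters. Fix an edge $e$ in the long gap of $W(S')$.

Condition on all the bits $\lambda(i,z,x_z)$ with $z\in S$. They determine whether $x$ accepts. Suppose it does, and fix a proper coloring $\gamma$ of $C-e$ that extends the colors of $x$. Then $y_j$ accepts whenever $\chi_i(y_j)=\gamma(i)$ for all $i\in W(S')\setminus W(S)$.

For such an $i$, choose $z\in L_i\setminus S$. The bit $\lambda(i,z,(y_j)_z)$ has not been conditioned on. It occurs in $\chi_i(y_j)$ and in no other color of any of $y_1,\dots,y_q$. Hence the colors $\chi_i(y_j)$, for $i\in W(S')\setminus W(S)$ and $j\in[q]$, are independent and uniform. The bound follows.
\end{proof}

\begin{thm}\label{thm:pairs}
For fixed $\ell$, every monotone circuit for $\varphi$ has size $\Omega(N^2d/\log^{4r}N)$, where the implied constant depends only on $\ell$.
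\end{thm}

\begin{proof}
Put
\[
q=\lceil 3\cdot2^r\ln N\rceil,\qquad K=(2r)!\,q^{2r},\qquad M=4^rK .
\]
Then $(1-2^{-r})^q\le N^{-3}$ and $M=O(\log^{2r}N)$.

A family of terms accepts a test if one of its members does. To \emph{reduce} a family, repeat the following step as long as possible: if more than $K$ of its terms are words on the same set, find a sunflower of $q$ of them by Theorem~\ref{thm:sunflower}, and replace these $q$ terms by the core. Each step makes the family smaller. There are $4^r$ sets of positions, so a reduced family has at most $M$ terms.

Consider a monotone circuit of size $\sigma$ for $\varphi$. We attach a reduced family to each of its nodes.
\begin{itemize}
\item A variable gets the word of its arc. The constant $0$ gets no term, and the constant $1$ gets the empty word.
\item An $\vee$-gate whose inputs have families $\mathcal{A},\mathcal{B}$ gets a reduction of $\mathcal{A}\cup\mathcal{B}$.
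\item An $\wedge$-gate gets a reduction of the family of those unions $x\cup y$, with $x\in\mathcal{A}$ and $y\in\mathcal{B}$, that are words on light sets.
\end{itemize}
By Lemma~\ref{lem:terms}(1), the families of the variables and constants are correct on all tests. At a gate, the \emph{intended value} on a test is the operation of the gate applied to the answers of $\mathcal{A}$ and $\mathcal{B}$. The gate \emph{loses} a positive test if the intended value is $1$ but its family does not accept. It \emph{gains} a negative test if the intended value is $0$ but its family accepts.

Reduction loses no test, by Lemma~\ref{lem:terms}(2). So $X$ can be lost only at an $\wedge$-gate, and only if $X$ contains one of at most $M^2$ words on sets that are not light. Each gate therefore loses a random positive test with probability at most $M^2/(N^2d)$.

Before reduction, the family of a gate accepts no test with intended value $0$, again by Lemma~\ref{lem:terms}(2). There are at most $M^2$ reduction steps. By Lemma~\ref{lem:terms}(4), each gate gains a random negative test with probability at most $M^2/N^3$.

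By induction along the circuit, the output family accepts every positive test that no gate loses, and rejects every negative test that no gate gains. There are two cases.

\textbf{Case I:} the output family is empty. Then every positive test is lost at some gate, so $\sigma M^2/(N^2d)\ge1$.

\textbf{Case II:} the output family contains a term. By Lemma~\ref{lem:terms}(3), $\sigma M^2/N^3\ge2^{-r}$.

Since $d\le N$, in both cases $\sigma\ge2^{-r}N^2d/M^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N$ be the largest power of two not exceeding $n/\log^2n$, and let $d$ be the largest power of two not exceeding $\min(m/n,N)$. Then
\[
d\ge N^{\delta}/2,\qquad d\ge \frac{m}{4n\log^2n},\qquad N^2d\ge\frac{nm}{16\log^6n}.
\]
Put $\ell=\lfloor\log N/\log d\rfloor$, $a=N/d^\ell$ and $b=d/a$. For large $n$ these are positive integers, and $\ell\le2/\delta$.

Apply Theorem~\ref{thm:reduction} to $G(\ell,a,b)$ and its $N$ pairs. The resulting instance $I$ has $O(N\log N)$ vertices and $O(Nd+N\log N)$ arcs. For large $n$, these numbers are at most $n$ and $m$ respectively.

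The added part does not depend on the arcs of $G$. So setting the variables of all added arcs to $1$ turns a monotone circuit for $f_I$ into one for $\varphi$. By Theorem~\ref{thm:pairs}, its size is $\Omega(nm/\log^{4r+6}n)$, where $r\le8/\delta+1$.
\end{proof}

\begin{cor}
For every $\varepsilon\in(0,1)$, all sufficiently large $n$ and all $m$ with $n\le m\le n^2$, some acyclic instance with at most $n$ vertices and $m$ arcs requires monotone circuits of size at least $(nm)^{1-\varepsilon}$.
\end{cor}

\begin{proof}
Use Theorem~\ref{thm:main} with $\delta=\varepsilon$. If $m<n^{1+\varepsilon}$, first replace $n$ by $\lfloor m^{1/(1+\varepsilon)}\rfloor\ge n^{1-\varepsilon}/2$.
\end{proof}

Monotonicity cannot be dropped from Theorem~\ref{thm:main}. For dense digraphs, fast matrix multiplication gives the transitive closure, and hence feasibility, in truly subcubic time.

\section{Clearing several routes on acyclic digraphs}\label{sec:several}

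In this section the number $k$ of robots is fixed. The sets $H(v)$ along different routes need not be nested, and Hall's condition involves all choices of one suffix from each route. A search through $k$-tuples of vertices visits only a few of these choices. We show that if the possible orders of search are added with signs, the unvisited choices are accounted for as well. The idea was suggested by the signed decomposition of polymatroids into cones of Derksen and Fink \cite{DF10}; our proof is direct.

The robots do not move while the routes are cleared, so we delete all arcs entering the sources. We then add the sources to $U$. Each $s_i$ is reachable only from itself, so by Lemma~\ref{lem:clear} the original instance is clearable iff there are disjoint paths from $s_i$ to $t_i$ whose union, sources included, is independent.

A \emph{state} is a tuple $\vv=(v_1,\dots,v_k)$ over $V\cup\{\bot\}$. It is \emph{proper} if it contains at least one vertex and no vertex twice. Let $H(\vv)$ be the union of the sets $H(v_i)$ with $v_i\ne\bot$. For a proper state, let $M(\vv)$ be the set of indices $i$ such that $v_i$ is a vertex reachable from no other vertex of $\vv$. By acyclicity, every vertex of $\vv$ is reachable from some $v_i$ with $i\in M(\vv)$.

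A \emph{system} $\mathcal{P}$ from $\vv$ consists of a path $P_i$ from $v_i$ to $t_i$ for each $i$, where $P_i$ is empty if $v_i=\bot$. Its \emph{size} is $\sum_i|P_i|$. It is \emph{good} if its paths are disjoint and their union is independent. If $v_i\neq\bot$ for all $i\in J\subseteq[k]$, then $\mathcal{P}-J$ denotes the system obtained by removing the first vertex of $P_i$ for each $i\in J$.

\begin{lem}\label{lem:cancel}
Let $\mathcal{P}$ be a system of size at most $|H(\vv)|$ from a proper state $\vv$. Then
\[
\sum_{J\subseteq M(\vv),\ \mathcal{P}-J\text{ good}}(-1)^{|J|}=0 .
\]
\end{lem}

\begin{proof}
For $i\in M(\vv)$, the vertex $v_i$ lies on no path other than $P_i$. So if two paths of $\mathcal{P}$ meet, no $\mathcal{P}-J$ is good. Assume that the paths are disjoint, and let $X$ be their union. If $X$ is independent, then every $\mathcal{P}-J$ is good, and the sum vanishes because $M(\vv)\ne\emptyset$.

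Otherwise, let $Z$ minimize the submodular function $\rho(Y)=|H(Y)|-|Y|$ over the subsets of $X$. Since $H(X)=H(\vv)$, we have $\rho(Z)<0\le\rho(X)$. If $Z$ contained all $v_i$ with $i\in M(\vv)$, then $H(Z)=H(X)$ and $\rho(Z)\ge\rho(X)$. Hence $v_i\notin Z$ for some $i\in M(\vv)$.

For every $Y\subseteq X$ with $\rho(Y)<0$,
\[
\rho(Y\cap Z)\le\rho(Y)+\rho(Z)-\rho(Y\cup Z)\le\rho(Y)<0,
\]
and $Y\cap Z\subseteq Y-v_i$. So a set $X'\subseteq X$ is independent iff $X'-v_i$ is. The contributions of $J$ and $J\cup\{i\}$ therefore cancel for each $J$ not containing $i$.
\end{proof}

Let $N_i(v)$ be the set of out-neighbors of $v$ if $v\ne t_i$, and let $N_i(t_i)=\{\bot\}$. Write $\vv[i\leftarrow w]$ for $\vv$ with its $i$-th entry replaced by $w$. The algorithm CR (clearing routes) computes integers $c_J(\vv,j)$ for all states $\vv$, all $J\subseteq\{i\mid v_i\ne\bot\}$ and $0\le j\le h+k$.

\medskip\noindent\textbf{Algorithm CR.}
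\begin{enumerate}
\item Set $c_\emptyset((\bot,\dots,\bot),0)=1$, and set all other values with $j=0$ to $0$.
\item For $j=1,\dots,h+k$ and each state $\vv$:
\begin{enumerate}
\item for each nonempty $J$, with $i=\min J$, set
\[
c_J(\vv,j)=\sum_{w\in N_i(v_i)}c_{J\setminus\{i\}}(\vv[i\leftarrow w],\,j-1);
\]
\item if $\vv$ is not proper or $j>|H(\vv)|$, set $c_\emptyset(\vv,j)=0$; otherwise set
\[
c_\emptyset(\vv,j)=\sum_{\emptyset\ne J\subseteq M(\vv)}(-1)^{|J|+1}c_J(\vv,j).
\]
\end{enumerate}
\item Return true iff $\sum_jc_\emptyset((s_1,\dots,s_k),j)\ne0$.
\end{enumerate}

\begin{thm}\label{thm:correct}
CR returns true iff the instance is clearable. In particular, it decides the feasibility of separated instances.
\end{thm}

\begin{proof}
We show by induction on $j$ that $c_J(\vv,j)$ is the number of systems $\mathcal{P}$ of size $j$ from $\vv$ such that $\mathcal{P}-J$ is good. This is clear for $j=0$.

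Step 2(a) classifies the systems by what follows $v_i$ on $P_i$. For step 2(b), a good system of size $j\ge1$ can only start from a proper state with $j\le|H(\vv)|$. For such a state, the formula is the sum of the identity of Lemma~\ref{lem:cancel} over all systems of size $j$ from $\vv$.

Hence step 3 counts the good systems from the sources. The last statement follows from Lemma~\ref{lem:criterion}.
\end{proof}

\begin{thm}\label{thm:time}
For fixed $k$, CR can be implemented in deterministic time $O(h^2mn^{k-1})$, or in randomized time $O(hmn^{k-1})$ with one-sided error $O(1/n)$.
\end{thm}

\begin{proof}
The sets $H(v)$ take time $O(hm)$, and the numbers $|H(\vv)|$ take time $O(hn^k)$. The sets $M(\vv)$ are trivial for $k=1$. For $k\ge2$ they are read from the transitive closure, which takes time $O(nm)$.

For each $j$ and $J$, step 2(a) makes $O(mn^{k-1})$ additions over all states. So CR makes $O(hmn^{k-1})$ additions and subtractions in total.

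There are at most $n^j$ systems of size $j$ from a given state, so each number occupies $O(h)$ words. This gives the deterministic bound. If the final count is nonzero, it has $O(n\log n)$ prime factors. Computing modulo a random prime below $n^4$ gives the randomized bound.
\end{proof}

On sparse digraphs the running time is thus $m^kh^{O(1)}$. We finish with evidence that the exponent $k$ is the right one.

In the $k$-Orthogonal Vectors problem (see \cite{Wil05,AHRVW19}), we are given sets $A_1,\dots,A_k$ of $N$ vectors in $\{0,1\}^d$. The question is whether one can choose a vector from each set so that, in every coordinate, some chosen vector is $0$. The $k$-Orthogonal Vectors Hypothesis states that this cannot be decided in randomized time $N^{k-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$.

\begin{thm}\label{thm:ov}
Let $k\ge2$ and $\varepsilon>0$. Under the $k$-Orthogonal Vectors Hypothesis, clearability cannot be decided in time $m^{k-\varepsilon}h^{O(1)}$, even for separated acyclic instances.
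\end{thm}

\begin{proof}
The holes are $t_1,\dots,t_k$, vertices $u_1,\dots,u_d$, and a pool of $(k-1)d$ further vertices. For each $i$ and each $x\in A_i$, join $s_i$ to $t_i$ by a path with $d$ new internal vertices, all holding obstacles. Give the last internal vertex arcs to the whole pool and to every $u_j$ with $x_j=0$. The instance is acyclic and separated, with $m=O(Nd)$ and $h=kd+k$.

Choosing the routes amounts to choosing one vector from each set. Apart from the sources, the routes have exactly $h$ vertices. If these vertices are independent, they use every $u_j$, so some chosen vector is $0$ in each coordinate $j$.

Conversely, suppose the chosen vectors have this property. Give each $u_j$ to a route that reaches it. Each route receives at most $d$ holes, and the pool suffices to bring every route to exactly $d$. Together with $\mu(t_i)=t_i$, this proves independence. The theorem follows from Lemma~\ref{lem:criterion}.
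\end{proof}

\section{Conclusion}

We showed that the $O(nm)$ algorithm of Wu and Grumbach for acyclic digraphs is optimal among monotone circuits, up to a polylogarithmic factor, whenever $m\ge n^{1+\delta}$ for a fixed $\delta>0$. For unrestricted algorithms our lower bound is conditional, and it places the problem between pair reachability and reachability oracles. The queries in Theorem~\ref{thm:oracle} are adaptive, and we do not know whether feasibility reduces to pair reachability itself.

For a fixed number $k\ge2$ of robots, clearing disjoint routes on acyclic digraphs is polynomial. On sparse digraphs with $n^{o(1)}$ holes, our algorithm has exponent $k$, and Theorem~\ref{thm:ov} gives a conditional lower bound with the same exponent of $m$. Our bounds do not determine the best dependence on the number of holes. Also, unlike FAD, the algorithm CR uses subtraction, and we do not know whether the clearing of two routes has monotone circuits of polynomial size.

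\begin{thebibliography}{AHRVW19}

\bibitem[AB87]{AB87} N.~Alon and R.~B. Boppana, \emph{The monotone circuit complexity of Boolean functions}, Combinatorica 7 (1987).

\bibitem[ABD07]{ABD07} A.~Atserias, A.~Bulatov, and V.~Dalmau, \emph{On the power of $k$-consistency}, ICALP 2007.

\bibitem[AHRVW19]{AHRVW19} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein, \emph{Algorithms and hardness for diameter in dynamic graphs}, ICALP 2019, arXiv:1811.12527.

\bibitem[AVW24]{AVW24} S.~Akmal, V.~Vassilevska Williams, and N.~Wein, \emph{Detecting disjoint shortest paths in linear time and more}, arXiv:2404.15916, 2024.

\bibitem[AYZ95]{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick, \emph{Color-coding}, J. ACM 42 (1995).

\bibitem[Bat68]{Bat68} K.~E. Batcher, \emph{Sorting networks and their applications}, AFIPS Spring Joint Computer Conference, 1968.

\bibitem[CQW26]{CQW26} Y.~Cao, H.~Qi, and H.~Wang, \emph{Faster algorithms for disjoint paths in DAGs and two disjoint shortest paths}, arXiv:2611.02154, 2026.

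\bibitem[DF10]{DF10} H.~Derksen and A.~Fink, \emph{Valuative invariants for polymatroids}, Adv. Math. 225 (2010).

\bibitem[ER60]{ER60} P.~Erd\H{o}s and R.~Rado, \emph{Intersection theorems for systems of sets}, J. London Math. Soc. 35 (1960).

\bibitem[FHW80]{FHW80} S.~Fortune, J.~Hopcroft, and J.~Wyllie, \emph{The directed subgraph homeomorphism problem}, Theoret. Comput. Sci. 10 (1980).

\bibitem[GGKS18]{GGKS18} A.~Garg, M.~G\"o\"os, P.~Kamath, and D.~Sokolov, \emph{Monotone circuit lower bounds from resolution}, STOC 2018.

\bibitem[Ita88]{Ita88} G.~F. Italiano, \emph{Finding paths and deleting edges in directed acyclic graphs}, Inform. Process. Lett. 28 (1988).

\bibitem[LVW18]{LVW18} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams, \emph{Tight hardness for shortest cycles and paths in sparse graphs}, SODA 2018, arXiv:1712.08147.

\bibitem[Neb20]{Neb20} B.~Nebel, \emph{On the computational complexity of multi-agent pathfinding on directed graphs}, ICAPS 2020.

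\bibitem[PRST94]{PRST94} C.~H. Papadimitriou, P.~Raghavan, M.~Sudan, and H.~Tamaki, \emph{Motion planning on a graph}, FOCS 1994.

\bibitem[Raz85]{Raz85} A.~A. Razborov, \emph{Lower bounds on the monotone complexity of some Boolean functions}, Dokl. Akad. Nauk SSSR 281 (1985).

\bibitem[Rec26]{Ref26} \emph{Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations}, arXiv:2612.27091, 2026.

\bibitem[ST83]{ST83} D.~D. Sleator and R.~E. Tarjan, \emph{A data structure for dynamic trees}, J. Comput. System Sci. 26 (1983).

\bibitem[WG09a]{WG09} Z.~Wu and S.~Grumbach, \emph{Feasibility of motion planning on acyclic and strongly connected directed graphs}, arXiv:0904.1920, 2009.

\bibitem[WG09b]{WG09b} Z.~Wu and S.~Grumbach, \emph{Feasibility of motion planning on directed graphs}, TAMC 2009.

\bibitem[Wil05]{Wil05} R.~Williams, \emph{A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci. 348 (2005).

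\end{thebibliography}

\end{document}
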